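\documentclass[12pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Order-Gap Stopping Without Sensitivity:\\
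Sharp Guarantees Under a First Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that alternates an expansion operator $P_e$ with a consolidation
operator $Q$ can decide when to stop by watching the \emph{order-gap}, the
distance between the outcomes of the two possible orderings. The stopping
theorem of \citet{guha2026} for this signal assumes a local sensitivity
condition, bounded noise, a threshold above the worst-case noise floor, and a
window quadratic in the initial distance. We remove the first two
requirements, lower the threshold to the mean noise floor, and shorten the
window to logarithmic length.

For the same algorithm, with adaptively sampled events whose noise has only a
conditional first moment, the stopping time has exponential tails and the
expected error at stopping is $O(\eps+\gamma^wR_0)$. Here $\eps$ is the
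threshold, $w\ge1$ is any window, $\gamma$ is the contraction rate and $R_0$ is
the initial distance. A discounted version of the rule has error at most
$\kappa\eps$ on every trajectory, for an explicit and optimal $\kappa$, and no
gap-based rule with this guarantee ever stops earlier. Lower bounds show that
the threshold is exact and that, for fixed operator constants, the running
time of the discounted rule has the optimal order. We also show by example that
the earlier endpoint bound needs a burn-in condition to be valid.
\end{abstract}

\noindent\textbf{Keywords.}
order-gap; stopping rules; non-commuting operators; iterated random functions;
heavy-tailed noise; adaptive sampling.

\setcounter{tocdepth}{2}
\tableofcontents

\section*{Notation}
\addcontentsline{toc}{section}{Notation}

\begin{center}
\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}l l l@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning} & \textbf{Reference}\\
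\midrule
\multicolumn{3}{@{}l}{\emph{Along the trajectory}}\\
$\omega_t$ & Order-gap at step $t$ & Def.~\ref{def:gap}\\
$S_{s,j}$ & Sum $\omega_s+\dots+\omega_{s+j-1}$ & Def.~\ref{def:gap}\\
$D_t$ & Consolidation residual $\norm{\theta_t-Q\theta_t}$ & Def.~\ref{def:gap}\\
$\widehat\Omega_{t,w},\ \hat\tau$ & Windowed gap and its stopping time & Eq.~\eqref{eq:window}\\
$Z_t,\ \tau^\circ$ & Discounted gap and its stopping time & Eq.~\eqref{eq:discount}\\
$R_t$ & Distance $\norm{\theta_t-\theta^\star}$ to the fixed point of $Q$ & \S\ref{sec:setting}\\
$W_t$ & Noise $\norm{P_{e_t}\theta^\star-\theta^\star}$ & Ass.~\ref{ass:noise}\\
\addlinespace
\multicolumn{3}{@{}l}{\emph{Constants}}\\
$\rho,\ L,\ \gamma$ & Lipschitz constants of $Q$ and $P_e$, and their product & \S\ref{sec:setting}\\
$\sigma$ & Bound on the conditional mean of $W_t$ & Ass.~\ref{ass:noise}\\
$\kappa,\ \beta,\ c_+$ & Functions of $\rho$ and $\gamma$ & Eq.~\eqref{eq:constants}\\
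$r_\sigma,\ \eps_\star$ & Mean noise radius and mean noise floor & Eq.~\eqref{eq:floor}\\
$\omega_\infty$ & Limiting mean gap for i.i.d.\ events & Thm.~\ref{thm:floor}\\
\bottomrule
\end{tabular}
\end{center}

\noindent\emph{Note.} We write $\log_+x=\log\max(x,1)$. Constants hidden in
$O(\cdot)$ and $\Theta(\cdot)$ depend on $\rho$ and $\gamma$ only.

\section{Introduction}

An adaptive learner has to decide when more evidence is no longer worth
processing. Its distance from equilibrium is unknown, so the decision rests on
a proxy, and the time at which the proxy looks small is selected by the same
noise that perturbs the state. A stopping theorem must therefore connect the
proxy to the distance and also control the effect of this selection.

In the OpMech framework of \citet{guha2026}, the proxy is the order-gap between
a consolidation operator and an expansion operator. The main stopping result
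there (Theorem~4.17, extended to state-dependent sampling in Theorem~4.23)
handles both difficulties by assumption. A \emph{sensitivity} condition
postulates that the mean gap is at least a multiple of the distance. An
almost-sure noise bound $M$ limits what selection can do, and $M$ then appears
in both the threshold and the error. The paper points to adaptive selection as
the reason why $M$ cannot be replaced by the mean noise level $\sigma$.

We show that neither assumption is needed. The starting point is the following.

\begin{quote}
\emph{Applying consolidation to every state of a trajectory gives an
approximate trajectory of the same system, whose errors are bounded by the
order-gaps. In a contractive system the recent gaps therefore control the
distance to equilibrium, whatever the rank of the commutator.}
\end{quote}

The paper makes four contributions.

\begin{itemize}
\item \textbf{A stopping theorem under a first moment
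(Theorem~\ref{thm:main}).}
This is the main result. It concerns the original windowed algorithm, with any
window and any threshold above the mean floor $\eps_\star=c_+\sigma$. It gives
exponential tails for the stopping time and an expected endpoint error
$O(\eps+\gamma^wR_0)$. The error bound is uniform in the window and in the
margin $\eps-\eps_\star$, although the number of times from which the rule
selects can be arbitrarily large.

\item \textbf{The earliest sound rule (Theorems~\ref{thm:track}
and~\ref{thm:discount}).}
A geometrically discounted average of the gaps bounds the distance on every
trajectory. Stopping on this average is pathwise optimal among rules that read
the gaps and certify the same radius.

\item \textbf{Lower bounds and a correction (Propositions~\ref{prop:counter},
\ref{prop:time} and~\ref{prop:endpoint}).}
The threshold $\eps_\star$ cannot be lowered. The endpoint bound needs both a
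noise term and the transient $\gamma^wR_0$, and its expectation cannot be
replaced by a higher moment. The earlier bound omits the transient and fails
on a one-dimensional example.

\item \textbf{The exact range of the noise floor (Theorem~\ref{thm:floor}).}
For i.i.d.\ events the limiting mean gap is comparable to the mean noise, and we
find both optimal constants. The discounted rule has exponential tails at
every threshold above this limit.
\end{itemize}

\begin{center}
\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}l l l l@{}}
\toprule
& \textbf{Earlier theorem} & \textbf{Theorem~\ref{thm:main}} & \textbf{Theorem~\ref{thm:discount}}\\
\midrule
Rule & windowed & windowed & discounted\\
Sensitivity & assumed & not assumed & not assumed\\
Noise & $W_t\le M$ & $\EE[W_t\mid\F_t]\le\sigma$ & $\EE[W_t\mid\F_t]\le\sigma$\\
Threshold & $\eps>c_+M$ & $\eps>c_+\sigma$ & $\eps>c_+\sigma$\\
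Window & quadratic in $R_0$ & logarithmic in $R_0$ & none\\
Endpoint bound & more than $2\rho M/(1-\gamma)$ & $O(\eps)$ in mean & $\kappa\eps$ always\\
\bottomrule
\end{tabular}
\end{center}

Section~\ref{sec:framework} recalls the framework and Section~\ref{sec:rules}
defines the two rules. Section~\ref{sec:theory} contains the results and their
proofs. Section~\ref{sec:domains} treats two examples, and
Sections~\ref{sec:related} and~\ref{sec:discussion} cover earlier work and
limitations.

\section{The Framework}
\label{sec:framework}

\subsection{Operators and Dynamics}

The model is that of \citet{guha2026}. States lie in a Banach space $\X$ and
events in a measurable space $\mathcal E$. All maps are assumed measurable, and
composition is written as juxtaposition.

\begin{definition}[System]
A \emph{system} consists of a consolidation operator $Q:\X\to\X$, expansion
operators $P_e:\X\to\X$ for $e\in\mathcal E$, a deterministic initial state
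$\theta_0$, and random events $e_0,e_1,\dots$. Its trajectory is
\[
  \theta_{t+1}=QP_{e_t}\theta_t .
\]
The $\sigma$-algebra generated by $e_0,\dots,e_{t-1}$ is denoted $\F_t$.
\end{definition}

\subsection{The Order-Gap and the Residual}

\begin{definition}[Observables]
\label{def:gap}
The \emph{order-gap} is $\Omega(\theta;e)=\norm{QP_e\theta-P_eQ\theta}$. Along
a trajectory we put
\[
  \omega_t=\Omega(\theta_t;e_t),\qquad
  S_{s,j}=\sum_{i=s}^{s+j-1}\omega_i,\qquad
  D_t=\norm{\theta_t-Q\theta_t},
\]
with $S_{s,0}=0$. We call $D_t$ the \emph{consolidation residual}.
\end{definition}

Thus $D_t$ is $\F_t$-measurable and $\omega_t$ is $\F_{t+1}$-measurable.

\section{The Stopping Rules}
\label{sec:rules}

Fix a threshold $\eps>0$.

\textbf{Windowed rule.}
For an integer $w\ge1$, Algorithm~1 of \citet{guha2026}, run without a budget,
stops at
\begin{equation}
\label{eq:window}
  \hat\tau=\inf\{t\ge w:\widehat\Omega_{t,w}\le\eps\},
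  \qquad \widehat\Omega_{t,w}=\frac{S_{t-w,w}}{w}.
\end{equation}

\textbf{Discounted rule.}
With the constants $\rho$ and $\gamma$ of Section~\ref{sec:setting}, define
\begin{equation}
\label{eq:discount}
\begin{gathered}
  Z_0=\frac{1-\gamma}{\rho}\,D_0,\qquad
  Z_{t+1}=\gamma Z_t+(1-\gamma)\omega_t,\\
  \tau^\circ=\inf\{t\ge0:Z_t\le\eps\}.
\end{gathered}
\end{equation}
This rule stores one number in place of a buffer. Both $\hat\tau$ and
$\tau^\circ$ are stopping times for $(\F_t)$.

\section{Tracking, Stopping Guarantees, and Lower Bounds}
\label{sec:theory}

\subsection{Setting and Assumptions}
\label{sec:setting}

\textbf{Scope.}
Unless events are declared i.i.d., the law of $e_t$ may depend on the whole
past. This includes state-dependent sampling.

\begin{assumption}[Contractive consolidation]
\label{ass:Q}
$Q$ is $\rho$-Lipschitz, with $0<\rho<1$.
\end{assumption}

Let $\theta^\star$ be the fixed point of $Q$, and put
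$R_t=\norm{\theta_t-\theta^\star}$.

\begin{assumption}[Joint stability]
\label{ass:P}
Every $P_e$ is $L$-Lipschitz, and $\gamma:=\rho L\in(0,1)$.
\end{assumption}

\begin{assumption}[First moment]
\label{ass:noise}
The noise $W_t:=\norm{P_{e_t}\theta^\star-\theta^\star}$ satisfies
$\EE[W_t\mid\F_t]\le\sigma$ almost surely for all $t$, where
$0\le\sigma<\infty$.
\end{assumption}

Positivity of $\rho$ and $L$ is no restriction, since a Lipschitz constant can
be enlarged. Define
\begin{gather}
  \kappa=\frac{\rho}{(1-\rho)(1-\gamma)},\qquad
  \beta=\frac{2\gamma}{1-\gamma},\qquad
  c_+=1+\rho+\rho\beta, \label{eq:constants}\\
  r_\sigma=\frac{\rho\sigma}{1-\gamma},\qquad
  \eps_\star=c_+\sigma=(1+\rho)\sigma+2\gamma r_\sigma
            =(1-\rho)\sigma+2r_\sigma. \label{eq:floor}
\end{gather}
In particular $\sigma\le\eps_\star$ and $r_\sigma\le\eps_\star/2$. The next
lemma collects the elementary estimates. The pair \eqref{eq:basic} is from
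\citet[proof of Theorem~4.10]{guha2026}.

\begin{lemma}[Elementary bounds]
Under Assumptions~\ref{ass:Q}--\ref{ass:P}, every trajectory satisfies
\begin{gather}
  (1-\rho)R_t\le D_t\le2R_t, \label{eq:residual}\\
  |\omega_t-W_t|\le R_{t+1}+\gamma R_t, \label{eq:gapnoise}\\
  R_{t+1}\le\gamma R_t+\rho W_t,\qquad
  \omega_t\le2\gamma R_t+(1+\rho)W_t, \label{eq:basic}\\
  S_{s,j}+\beta R_{s+j}\le\beta R_s+c_+\sum_{i=s}^{s+j-1}W_i. \label{eq:energy}
\end{gather}
If Assumption~\ref{ass:noise} also holds, then for $i\ge0$
\begin{equation}
\label{eq:cond}
\begin{aligned}
  \EE[R_{t+i}\mid\F_t]&\le r_\sigma+\gamma^i(R_t-r_\sigma),\\
  \EE[\omega_{t+i}\mid\F_t]&\le\eps_\star+2\gamma^{i+1}(R_t-r_\sigma).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:residual} follows from
$\norm{Q\theta_t-\theta^\star}\le\rho R_t$. For \eqref{eq:gapnoise}, compare
$\omega_t=\norm{\theta_{t+1}-P_{e_t}Q\theta_t}$ with
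$W_t=\norm{\theta^\star-P_{e_t}Q\theta^\star}$, using that $P_{e_t}Q$ is
$\gamma$-Lipschitz. Next,
$R_{t+1}\le\rho\norm{P_{e_t}\theta_t-\theta^\star}\le\gamma R_t+\rho W_t$.
Together with \eqref{eq:gapnoise} this gives \eqref{eq:basic}. Since
$2\gamma+\beta\gamma=\beta$, we get
$\omega_t+\beta R_{t+1}\le\beta R_t+c_+W_t$, which sums to \eqref{eq:energy}.
Iterating \eqref{eq:basic} under conditional expectation gives \eqref{eq:cond}.
\end{proof}

We also use the standard geometric drift argument \citep{meyn2009}.

\begin{lemma}[Drift]
\label{lem:drift}
Let $U_k\ge0$ be integrable and adapted to a filtration $(\mathcal G_k)$, and
let $A_0\supseteq A_1\supseteq\cdots$ with $A_k\in\mathcal G_k$. Suppose that
on $A_k$ we have $U_k\ge v>0$ and $\EE[U_{k+1}\mid\mathcal G_k]\le\lambda U_k$,
where $\lambda\ge0$. Then $\PP(A_k)\le\lambda^k\EE[U_0]/v$.
\end{lemma}

\begin{proof}
We have
$\EE[U_{k+1}\one_{A_{k+1}}]\le\EE[U_{k+1}\one_{A_k}]\le\lambda\EE[U_k\one_{A_k}]$
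and $v\PP(A_k)\le\EE[U_k\one_{A_k}]$.
\end{proof}

\subsection{The Earlier Guarantee}

Theorem~4.17 of \citet{guha2026} takes i.i.d.\ events and adds four hypotheses
to ours. With $r_M=\rho M/(1-\gamma)$ and $\Delta_M=\eps-c_+M$, they are:
\begin{itemize}
\item[(G1)] $W_t\le M$ almost surely;
\item[(G2)] $\Delta_M>0$;
\item[(G3)] for some $\mu>0$ and $r\ge r_M+\Delta_M/4$, we have
$\EE_e[\Omega(\theta;e)]\ge\mu\norm{\theta-\theta^\star}$ whenever
$\norm{\theta-\theta^\star}\le r$;
\item[(G4)] $w\ge8K^2\Delta_M^{-2}\log(2T_0/\delta)$, where
\[
  K=2\gamma(R_0+r_M)+(1+\rho)M,\qquad
  T_0=w+\left\lceil\frac{\log_+(4R_0/\Delta_M)}{\log(1/\gamma)}\right\rceil .
\]
\end{itemize}
Put $\eta=K\sqrt{2\log(2T_0/\delta)/w}$, which is at most $\Delta_M/2$. The
theorem asserts that, with probability at least $1-\delta$,
\begin{equation}
\label{eq:old}
  \hat\tau\le T_0,\qquad
  \frac1w\sum_{s=\hat\tau-w}^{\hat\tau-1}R_s\le\frac{\eps+\eta}{\mu},\qquad
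  R_{\hat\tau}\le\frac{\eps+\eta}{\mu}+r_M .
\end{equation}
Its proof places the stopping window inside the ball of (G3) by comparing
$T_0-w$ with the time needed to enter that ball. But $T_0$ is only an upper
bound for $\hat\tau$, and the rule can stop earlier.

\begin{proposition}[A burn-in is needed]
\label{prop:counter}
There is a system satisfying Assumptions~\ref{ass:Q}--\ref{ass:noise} and
\textnormal{(G1)--(G4)} for which the last two bounds in \eqref{eq:old} fail
with probability one.
\end{proposition}

\begin{proof}
On $\R$, take a single event, $\rho=1-10^{-6}$, and
\[
  Qx=-\rho x,\qquad
  Px=\begin{cases}-x,&x\ge0,\\ \max(|x|-1,0),&x\le0.\end{cases}
\]
Then $L=1$, $\theta^\star=0$ and $M=0$. For $|x|\le1$ the gap is $\rho|x|$, so
(G3) holds with $\eps=1$, $r=1$ and $\mu=\rho$. For $x\ge0$ we have
$QPx=\rho x$, and the gap is $\min(\rho x,1)\le\eps$.

Let $\theta_0=3$, $w=10^4$ and $\delta=0.01$. Then $K\le6$ and
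$T_0\le2.5\cdot10^6$. The right side of (G4) is at most
$288\log(5\cdot10^8)<5800$, so (G4) holds. The rule stops at $w$, and
$R_s=3\rho^s\ge2.97$ for all $s\le w$. Both asserted bounds are at most
$1.5/\rho<1.6$.
\end{proof}

The same example applies to the noiseless bound $\eps/\mu$ in Theorem~4.16(iii)
of that paper. Forbidding the rule to stop until its window has entered the
ball repairs both statements. The theorems below account for the transient
explicitly and use none of (G1)--(G4).

\subsection{Why the Order-Gap Tracks Distance to Equilibrium}

\begin{theorem}[Pathwise tracking]
\label{thm:track}
Under Assumptions~\ref{ass:Q}--\ref{ass:P}, for every event sequence and all
$t\ge0$,
\begin{equation}
\label{eq:key}
  D_{t+1}\le\gamma D_t+\rho\,\omega_t ,
\end{equation}
and consequently $R_t\le\kappa Z_t$.
\end{theorem}

\begin{proof}
Write $P=P_{e_t}$ and insert the point $QPQ\theta_t$:
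\begin{align*}
  D_{t+1}&=\norm{QP\theta_t-QQP\theta_t}\\
  &\le\norm{QP(\theta_t)-QP(Q\theta_t)}+\norm{Q(PQ\theta_t)-Q(QP\theta_t)}
  \le\gamma D_t+\rho\,\omega_t .
\end{align*}
Induction gives $D_t\le\rho Z_t/(1-\gamma)$. Now apply \eqref{eq:residual}.
\end{proof}

\begin{remark}[Sensitivity up to a telescoping term]
By \eqref{eq:key} and \eqref{eq:residual},
\begin{equation}
\label{eq:telescope}
  \omega_t\ge\frac{R_t}{\kappa}+\frac{D_{t+1}-D_t}{\rho}.
\end{equation}
So the inequality in \textnormal{(G3)} holds with $\mu=1/\kappa$, globally and
for each event, apart from a term that telescopes along the trajectory.
\end{remark}

We will need \eqref{eq:key} started from an arbitrary time $s$. Iterating it
and using \eqref{eq:residual} gives, for $i\ge1$,
\begin{equation}
\label{eq:HJ}
\begin{gathered}
  R_{s+i}\le H_{s,i}+J_{s,i},\\
  H_{s,i}:=\frac{2\gamma^iR_s}{1-\rho},\qquad
  J_{s,i}:=\kappa(1-\gamma)\sum_{k=0}^{i-1}\gamma^{i-1-k}\omega_{s+k}.
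\end{gathered}
\end{equation}
These quantities satisfy
\begin{equation}
\label{eq:HJsum}
  \sum_{i=1}^jH_{s,i}\le\frac{\beta R_s}{1-\rho},\qquad
  \sum_{i=1}^jJ_{s,i}\le\kappa S_{s,j},\qquad
  J_{s,j}\le\kappa(1-\gamma)S_{s,j}.
\end{equation}

\subsection{Stopping Guarantees}

For $\eps>\eps_\star$ put $\Delta=\eps-\eps_\star$ and $u=1-\Delta/(2\eps)$.
Since $u^2\ge1-\Delta/\eps$,
\begin{equation}
\label{eq:u}
  \tfrac12\le u<1,\qquad \eps_\star/u\le u\eps .
\end{equation}

\subsubsection*{The windowed rule}

\begin{theorem}[Windowed stopping under a first moment]
\label{thm:main}
Assume \ref{ass:Q}--\ref{ass:noise}. Let $w\ge1$ and $\eps>\eps_\star$, and put
$N=\lceil\log_+(4R_0/\eps)/\log(1/\gamma)\rceil$.
\begin{enumerate}
\item[(i)] \textnormal{(Stopping time.)} For every integer $k\ge1$,
\[
  \PP(\hat\tau>N+kw)\le\frac{3}{1-\gamma^w}
  \exp\!\left(-\frac{(1-\gamma^w)\Delta}{2\eps}\,k\right).
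\]
\item[(ii)] \textnormal{(Window average.)} On every trajectory with
$\hat\tau<\infty$,
\[
  \frac1w\sum_{s=\hat\tau-w}^{\hat\tau-1}R_s
  \le\kappa\left(\eps+\frac{D_{\hat\tau-w}}{\rho w}\right).
\]
\item[(iii)] \textnormal{(Endpoint.)}
\[
  \EE\norm{\theta_{\hat\tau}-\theta^\star}
  \le\frac{72\,\eps}{(1-\rho)^2(1-\gamma)^3}+\frac{3\gamma^wR_0}{1-\rho}.
\]
In particular, the expected error is $O(\eps)$ for every $w\ge N$.
\end{enumerate}
\end{theorem}

The difficulty in (iii) is that the rule may stop just after a large shock. By
\eqref{eq:HJ}, a large displacement leaves a large sum of gaps behind it, so the
rule can then stop only if the earlier part of its window had room to spare.
Whenever there is that much room, the rule stops soon with probability at least
one half. There are therefore few such opportunities, however long the run.

\begin{proof}
\emph{(i).}
Put $q=\gamma^w$, $c=\beta/w$ and $\lambda=q+u(1-q)\ge u$. Note that
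$c(1-q)=\frac{2\gamma}{w}\sum_{i<w}\gamma^i\le2\gamma$. For $t\ge w$ let
$V_t=\widehat\Omega_{t,w}+cR_t/u$. For every $t\ge0$, \eqref{eq:cond} gives
\begin{align}
  \EE[V_{t+w}\mid\F_t]
  &\le\eps_\star+c(1-q)(R_t-r_\sigma)+\frac cu\bigl(qR_t+(1-q)r_\sigma\bigr)\notag\\
  &=\lambda\frac cuR_t+\eps_\star+c(1-q)r_\sigma\Bigl(\frac1u-1\Bigr)\notag\\
  &\le\lambda\frac cuR_t+\frac{\eps_\star}{u}
  \le\lambda\Bigl(\eps+\frac cuR_t\Bigr). \label{eq:blockdrift}
\end{align}
The last line uses $2\gamma r_\sigma\le\eps_\star$ and \eqref{eq:u}. If $t\ge w$
and $\hat\tau>t$, then $\widehat\Omega_{t,w}>\eps$. On that event $V_t\ge\eps$
and $\EE[V_{t+w}\mid\F_t]\le\lambda V_t$. Moreover, \eqref{eq:blockdrift} at
$t=N$ and the bound $\EE R_N\le\gamma^NR_0+r_\sigma$ give
\[
  \EE V_{N+w}
  \le\lambda\Bigl(\eps+\frac{4\gamma^NR_0+\eps_\star/u}{1-q}\Bigr)
  \le\frac{3\lambda\eps}{1-q}.
\]
Lemma~\ref{lem:drift} along the times $N+w,N+2w,\dots$ yields
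$\PP(\hat\tau>N+kw)\le3\lambda^k/(1-q)$. Since
$\lambda=1-(1-q)\Delta/(2\eps)$, this proves (i). In particular
$\EE\hat\tau<\infty$.

\medskip
\emph{(ii).}
Sum \eqref{eq:telescope} over the stopping window, and use $D_{\hat\tau}\ge0$
and $S_{\hat\tau-w,w}\le w\eps$.

\medskip
\emph{(iii) Last-exit decomposition.}
Write $\tau=\hat\tau$ and set
\[
  b=4\kappa\eps,\qquad m_j=j\eps+\beta b,\qquad
  \nu=\frac{1+\gamma}{2},\qquad
  \Lambda=\frac1{(1-\rho)(1-\gamma)^2}.
\]
We have $\rho\sigma\le\rho\eps\le(\nu-\gamma)b$, so \eqref{eq:basic} gives
\begin{equation}
\label{eq:above}
  \EE[R_{t+1}\mid\F_t]\le\nu\max(R_t,b).
\end{equation}
From \eqref{eq:energy},
\begin{equation}
\label{eq:mj}
  \EE[S_{s,j}\mid\F_s]\le m_j\quad\text{on }\{R_s\le b\}.
\end{equation}
Let $\ell$ be the last time in $[w,\tau]$ with $R_\ell\le b$, if there is one.
The following events partition $\{\tau<\infty\}$:
\begin{align*}
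  \A_1&=\{R_t>b\text{ for all }t\in[w,\tau]\},\\
  \A_2&=\{\tau-\ell\le w,\ S_{\ell,\tau-\ell}\le2m_{\tau-\ell}\},\\
  \A_3&=\{\tau-\ell\le w,\ S_{\ell,\tau-\ell}>2m_{\tau-\ell}\},\\
  \A_4&=\{\tau-\ell>w\}.
\end{align*}

\emph{No visit to the ball.}
By \eqref{eq:above}, the process $R_t\one\{R_w,\dots,R_t>b\}$, $t\ge w$, is a
nonnegative supermartingale. Optional stopping gives
\begin{equation}
\label{eq:A1}
  \EE[R_\tau\one_{\A_1}]\le\EE R_w .
\end{equation}

\emph{A short excursion with small gaps.}
On $\A_2$ let $j=\tau-\ell$. If $j=0$, then $R_\tau\le b$. Otherwise
$R_{\ell+i}>b$ for $1\le i\le j$, and \eqref{eq:HJ}--\eqref{eq:HJsum} give
\[
  R_\tau+(j-1)b\le\sum_{i=1}^jR_{\ell+i}
  \le\frac{\beta b}{1-\rho}+2\kappa m_j
  =\frac{\beta b}{1-\rho}+\frac{jb}{2}+2\kappa\beta b .
\]
In both cases
\begin{equation}
\label{eq:A2}
  R_\tau\le\Bigl(1+\frac{\beta}{1-\rho}+2\kappa\beta\Bigr)b\le7\Lambda b
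  \quad\text{on }\A_2 .
\end{equation}

\emph{A short excursion with large gaps.}
For deterministic $s\ge w$ and $1\le j\le w$, define
\begin{align*}
  G_{s,j}&=\{\tau>s,\ R_s\le b,\ S_{s+j-w,\,w-j}+2m_j\le w\eps\},\\
  Y_{s,j}&=R_{s+j}\,\one\{R_{s+1},\dots,R_{s+j}>b\}.
\end{align*}
The sum $S_{s+j-w,\,w-j}$ ends with $\omega_{s-1}$ or is empty, so
$G_{s,j}\in\F_s$. The window tested at time $s+j$ splits as
\begin{equation}
\label{eq:split}
  w\,\widehat\Omega_{s+j,w}=S_{s+j-w,\,w-j}+S_{s,j}.
\end{equation}
On $\A_3$ we have $\tau-\ell\ge1$, and \eqref{eq:split} shows that
$G_{\ell,\tau-\ell}$ occurs. Hence
\[
  R_\tau\one_{\A_3}\le\sum_{j=1}^w\sum_{s\ge w}\one_{G_{s,j}}Y_{s,j}.
\]
On $G_{s,j}$, Markov's inequality and \eqref{eq:mj} give
$\PP(S_{s,j}\le2m_j\mid\F_s)\ge1/2$. If $G_{s,j}$ occurs and $S_{s,j}\le2m_j$,
then \eqref{eq:split} forces $s<\tau\le s+j$. At most $j$ values of $s$ satisfy
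these inequalities, so
\[
  \sum_{s\ge w}\PP(G_{s,j})\le2\sum_{s\ge w}\PP(s<\tau\le s+j)\le2j .
\]
Applying \eqref{eq:above} $j$ times gives $\EE[Y_{s,j}\mid\F_s]\le\nu^jb$ on
$\{R_s\le b\}$. Therefore
\begin{equation}
\label{eq:A3}
  \EE[R_\tau\one_{\A_3}]\le2b\sum_{j\ge1}j\nu^j
  \le\frac{8b}{(1-\gamma)^2}\le8\Lambda b .
\end{equation}

\emph{A long excursion.}
Put $a=\max(\tau-w,w)$, $n=\lceil w/2\rceil$ and $z=(1-\gamma)n$. On $\A_4$ we
have $a=\tau-w>\ell$. Thus $S_{a,w}\le w\eps$, and $R_{a+i}>b$ for
$0\le i\le w$. Suppose that $H_{a,n}\le b/2$. Then \eqref{eq:HJ} gives
$J_{a,i}>b/2$ for $n\le i\le w$, whence
$\sum_{i=1}^wJ_{a,i}>wb/4=\kappa w\eps$. This contradicts \eqref{eq:HJsum}.
So $H_{a,n}>b/2=2\kappa\eps$, and on $\A_4$
\begin{equation}
\label{eq:long}
  R_\tau\le H_{a,w}+\kappa(1-\gamma)w\eps\le(1+z)H_{a,n}
  =\frac{2(1+z)\gamma^n}{1-\rho}\,R_a .
\end{equation}

We now bound $\EE R_a$ over the whole probability space. The time $a$ need not
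be a stopping time, but \eqref{eq:energy} holds pathwise and $a\le\tau$, so
\[
  S_{w,a-w}+\beta R_a\le\beta R_w+c_+\sum_{s=w}^{\tau-1}W_s .
\]
The indices $w,\dots,a-1$ contain $\lfloor(a-w)/w\rfloor$ disjoint full windows.
Each was tested before time $\tau$, and so has gap sum above $w\eps$. Hence
$S_{w,a-w}\ge\eps(a-2w)\ge\eps(\tau-3w)$. Since $\{\tau>s\}\in\F_s$, we also
have $\EE\sum_{s=w}^{\tau-1}W_s\le\sigma\EE[\tau-w]<\infty$. Combining these,
\[
  \beta\,\EE R_a\le\beta\,\EE R_w-\Delta\,\EE[\tau-w]+2w\eps ,
\]
and therefore $\EE R_a\le\EE R_w+2z\eps/\gamma$. Next,
$\gamma^n\le\exp(-z)$ and $\gamma^{n-1}\le\exp(1-z)$, while
$(1+z)\exp(-z)\le1$ and $z(1+z)\exp(1-z)\le1+4\exp(-1)<5/2$. Taking
expectations in \eqref{eq:long} gives
\begin{equation}
\label{eq:A4}
  \EE[R_\tau\one_{\A_4}]\le\frac{2}{1-\rho}\bigl(\EE R_w+5\eps\bigr).
\end{equation}

\emph{Conclusion.}
Add \eqref{eq:A1}, \eqref{eq:A2}, \eqref{eq:A3} and \eqref{eq:A4}, and use
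$\EE R_w\le\gamma^wR_0+\eps/2$:
\[
  \EE R_\tau\le\frac{3\gamma^wR_0+12\eps}{1-\rho}+60\kappa\Lambda\eps .
\]
Since $\kappa\Lambda\le(1-\rho)^{-2}(1-\gamma)^{-3}$, this proves (iii).
\end{proof}

\begin{remark}[Comparison under bounded noise]
\label{rem:compare}
Suppose that \textnormal{(G1)--(G3)} hold and $\X\ne\{0\}$. At a point at
distance $r_M$ from $\theta^\star$, \textnormal{(G3)} and \eqref{eq:basic} give
$\mu r_M\le2\gamma r_M+(1+\rho)M=c_+M<\eps$. The endpoint bound in
\eqref{eq:old} therefore always exceeds $2r_M$. For $\sigma>0$,
Theorem~\ref{thm:main} with $\eps=2\eps_\star$ and $w\ge N$ gives expected error
$O(\sigma)$, and hence error $O(\sigma/\delta)$ with probability $1-\delta$,
however large $M/\sigma$ is. In part \textnormal{(ii)}, $D_t\le K/\gamma$, so
the correction to $\eps$ is at most $K/(\rho\gamma w)$, whereas $\eta$ decays no
faster than $w^{-1/2}$.

Under \textnormal{(G1)--(G2)} alone, iterating \eqref{eq:basic} gives
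$R_t\le\gamma^tR_0+r_M$ and $\omega_t\le2\gamma^{t+1}R_0+c_+M$. So one also has
$\hat\tau\le T_0$ and $R_{\hat\tau}\le\gamma^wR_0+r_M$ almost surely, for every
window.
\end{remark}

\subsubsection*{The discounted rule}

Call a deterministic rule \emph{gap-based} if its decision at time $t$ is a
function of $(D_0,\omega_0,\dots,\omega_{t-1})$. It may also use the constants
$\rho,L,\sigma,\eps$. Call it \emph{sound} if its stopping time $\tau$ satisfies
$\PP(\tau<\infty,\ R_\tau>\kappa\eps)=0$ for every system obeying
Assumptions~\ref{ass:Q}--\ref{ass:noise} with these constants.

\begin{theorem}[The earliest sound rule]
\label{thm:discount}
Assume \ref{ass:Q}--\ref{ass:noise}, let $\eps>0$, and put
\[
  N^\circ=\left\lceil\frac{2\log_+\bigl((Z_0+6R_0)/\eps\bigr)}{\log(1/\gamma)}\right\rceil .
\]
\begin{enumerate}
\item[(i)] \textnormal{(Endpoint.)} On every trajectory with
$\tau^\circ<\infty$, we have $R_{\tau^\circ}\le\kappa\eps$.
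\item[(ii)] \textnormal{(Stopping time.)} If $\eps>\eps_\star$, then for every
integer $k\ge0$,
\[
  \PP(\tau^\circ>N^\circ+k)\le3\exp\!\left(-\frac{(1-\gamma)\Delta}{2\eps}\,k\right).
\]
\item[(iii)] \textnormal{(Pathwise optimality.)} If $\sigma>0$, then every sound
gap-based rule satisfies $\tau\ge\tau^\circ$ on every trajectory.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i).} This follows from Theorem~\ref{thm:track}.

\emph{(ii).}
Let $V_t=Z_t+2\gamma R_t/u$ and $\lambda=\gamma+u(1-\gamma)$. By
\eqref{eq:basic} and \eqref{eq:u},
\begin{align*}
  \EE[V_{t+1}\mid\F_t]
  &\le\gamma Z_t+\lambda\frac{2\gamma}{u}R_t
     +(1-\gamma)\Bigl((1+\rho)\sigma+\frac{2\gamma r_\sigma}{u}\Bigr)\\
  &\le\gamma Z_t+\lambda\frac{2\gamma}{u}R_t+(1-\gamma)u\eps .
\end{align*}
On $\{\tau^\circ>t\}$ we have $Z_t>\eps$, so this is at most $\lambda V_t$, and
$V_t\ge\eps$. Let $n=N^\circ$. Since $(1-\gamma)n\gamma^{n/2}\le2\exp(-1)<1$,
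\begin{equation}
\label{eq:transient}
  \gamma^n\bigl(Z_0+4R_0+2(1-\gamma)nR_0\bigr)\le\gamma^{n/2}(Z_0+6R_0)\le\eps .
\end{equation}
Now $Z_n=\gamma^nZ_0+(1-\gamma)\sum_{s<n}\gamma^{n-1-s}\omega_s$, so
\eqref{eq:cond} gives
\[
  \EE Z_n\le\gamma^nZ_0+2(1-\gamma)n\gamma^nR_0+\eps_\star,\qquad
  \frac{2\gamma}{u}\EE R_n\le4\gamma^nR_0+\frac{\eps_\star}{u}.
\]
Thus $\EE V_n\le3\eps$. Apply Lemma~\ref{lem:drift} from time $n$, noting that
$\lambda=1-(1-\gamma)\Delta/(2\eps)$.

\emph{(iii).}
On $\R$, consider
\begin{equation}
\label{eq:affine}
  Qx=\rho x,\qquad P_ex=Lx+e\quad(e\ge0).
\end{equation}
Here $W_t=e_t$ and $\omega_t=(1-\rho)e_t$. If $\theta_0\ge0$, then
$\theta_0=D_0/(1-\rho)=\kappa Z_0$ and
$\theta_{t+1}=\gamma\theta_t+\kappa(1-\gamma)\omega_t$. So $R_t=\kappa Z_t$ for
all $t$.

Suppose a gap-based rule stops at time $t$ on data
$(D_0,\omega_0,\dots,\omega_{t-1})$ for which $Z_t>\eps$. Start
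\eqref{eq:affine} at $D_0/(1-\rho)$. Draw i.i.d.\ events from a finitely
supported law that charges each $\omega_s/(1-\rho)$, $s<t$, and has enough mass
at $0$ to make its mean at most $\sigma$. With positive probability this system
produces the given data, and the rule stops with $R_t=\kappa Z_t>\kappa\eps$.
A sound rule can therefore stop only when $Z_t\le\eps$.
\end{proof}

System \eqref{eq:affine} also shows that Theorem~\ref{thm:track} can hold with
equality for any prescribed sequence of gaps. In particular, $\kappa$ is optimal.

\subsection{Lower Bounds}

In this subsection $\rho$, $L$ and $\sigma>0$ are arbitrary admissible
constants. All the examples have i.i.d.\ events and satisfy
Assumptions~\ref{ass:Q}--\ref{ass:noise}.

\begin{proposition}[Threshold and running time]
\label{prop:time}
For every $\eps>0$ and $R_0\ge\rho\eps/(1-\gamma)$ there is a system on $\R$
such that, for all $w$ and $t$,
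\[
  \PP\bigl(\min(\hat\tau,\tau^\circ)>t\bigr)\ge\min(1,\eps_\star/\eps)^t .
\]
If $\eps\le\eps_\star$, then neither the windowed rule nor any sound gap-based
rule ever stops on this system.
\end{proposition}

\begin{proof}
Take
\begin{equation}
\label{eq:fold}
  Qx=-\rho x,\qquad P_ex=L|x|+e\quad(e\ge0).
\end{equation}
Both inequalities in \eqref{eq:basic} are then equalities, with $W_t=e_t$. Let
$m=\eps/c_+$, and let $e_t=m$ with probability $\min(1,\eps_\star/\eps)$ and
$e_t=0$ otherwise. Its mean is at most $\sigma$. Start at $\theta_0=-R_0$, and
note that $R_0>\rho m/(1-\gamma)$. As long as all events equal $m$, we have
$R_s>\rho m/(1-\gamma)$ and $\omega_s>c_+m=\eps$. Also
$Z_0=(1-\gamma)(1+\rho)R_0/\rho>\eps$. So neither rule stops by time $t$ if
$e_0=\dots=e_{t-1}=m$. The last assertion follows from
Theorem~\ref{thm:discount}(iii).
\end{proof}

\begin{remark}[The optimal order]
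Let $\eps_\star<\eps\le2\eps_\star$, $\delta\le1/2$ and
$R_0\ge\rho\eps/(1-\gamma)$. On the system above, a sound gap-based rule needs
at least $\log(1/\delta)/\log(\eps/\eps_\star)\ge(\eps/2\Delta)\log(1/\delta)$
steps to have stopped with probability $1-\delta$. Since
$Z_t\ge\gamma^tZ_0\ge\gamma^tR_0/\kappa$, it also needs
$\log_+(R_0/(\kappa\eps))/\log(1/\gamma)$ steps. As $Z_0\le2R_0/\rho$,
Theorem~\ref{thm:discount}\textnormal{(ii)} matches both. The optimal
worst-case time is thus
\[
  \Theta\!\left(\log_+\frac{R_0}{\eps}+\frac{\eps}{\Delta}\log\frac1\delta\right).
\]
This is linear in the inverse margin, whereas \textnormal{(G4)} is quadratic.
\end{remark}

\begin{proposition}[Form of the endpoint bound]
\label{prop:endpoint}
Let $\eps>\eps_\star$.
\begin{enumerate}
\item[(i)] For all $w$ and $R_0$ there is a system with
$R_{\hat\tau}=\gamma^wR_0+(1-\gamma^w)r_\sigma$.
\item[(ii)] For every $w\ge2$ there is a system with $R_0=0$ and
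$\PP(R_{\hat\tau}\ge\rho\sigma w)\ge1/(3w)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use \eqref{eq:affine}. For (i), take $\theta_0=R_0$ and $e_t\equiv\sigma$. Every
gap is $(1-\rho)\sigma<\eps$, so $\hat\tau=w$. For (ii), take $\theta_0=0$, and
let $e_t=w\sigma$ with probability $1/w$ and $e_t=0$ otherwise. With probability
$w^{-1}(1-1/w)^{w-1}\ge1/(3w)$, the first nonzero event is $e_{w-1}$. Then
$\widehat\Omega_{w,w}=(1-\rho)\sigma<\eps$ and $R_w=\rho\sigma w$.
\end{proof}

Since $(1-\gamma^w)r_\sigma\ge\rho\sigma$, part (i) shows that
Theorem~\ref{thm:main}(iii) has the optimal order when $\eps\le2\eps_\star$. It
also shows that error $O(\eps)$ requires a window logarithmic in $R_0/\eps$. By
part (ii), no moment of $R_{\hat\tau}$ of order above one has a bound uniform in
$w$.

\subsection{The Noise Floor and the Effective Equilibrium}

The threshold $\eps_\star$ is exact over the class of all systems. A given
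i.i.d.\ system may admit a smaller one. In part (i) below, the upper bound is
from \citet[Section~4.6]{guha2026}; we add the lower bound and the sharpness of
both.

\begin{theorem}[The floor of an i.i.d.\ system]
\label{thm:floor}
Assume \ref{ass:Q}--\ref{ass:noise}, with i.i.d.\ events and $\sigma=\EE W_0$.
Then $\omega_\infty:=\lim_t\EE\omega_t$ exists and does not depend on
$\theta_0$.
\begin{enumerate}
\item[(i)] \textnormal{(Two-sided bound.)} We have
\[
  \frac{\sigma}{1+(1+\gamma)\kappa}\le\omega_\infty\le c_+\sigma ,
\]
and for all admissible $\rho,L$ each bound is attained with $\sigma>0$.
\item[(ii)] \textnormal{(Stopping above the floor.)} If $\eps>\omega_\infty$ and
$B=8\kappa+2$, then for every integer $k\ge0$,
\[
  \PP(\tau^\circ>N^\circ+k)\le3B^2
  \exp\!\left(-\frac{(1-\gamma)(\eps-\omega_\infty)}{B\eps}\,k\right).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Existence.}
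Let $g_k(\theta)$ be the mean of $\omega_k$ for the trajectory started at
$\theta$. Each $\Omega(\cdot\,;e)$ is $2\gamma$-Lipschitz and each $QP_e$ is
$\gamma$-Lipschitz, so $g_k$ is $2\gamma^{k+1}$-Lipschitz. The Markov property
gives $g_{k+j}(\theta_0)=\EE g_k(\theta_j)$, whence
\[
  |g_{k+j}(\theta_0)-g_k(\theta_0)|\le2\gamma^{k+1}(R_0+\EE R_j).
\]
By \eqref{eq:cond}, $\EE R_j$ is bounded in $j$, so $g_k(\theta_0)$ is a Cauchy
sequence. The Lipschitz bound makes its limit independent of $\theta_0$. It
follows that $\EE Z_j\to\omega_\infty$, and Theorem~\ref{thm:track} gives
\begin{equation}
\label{eq:limsup}
  \limsup_j\EE R_j\le\kappa\,\omega_\infty .
\end{equation}
Letting $j\to\infty$ above, we obtain for every $\theta$
\begin{equation}
\label{eq:gk}
  |g_k(\theta)-\omega_\infty|
  \le2\gamma^{k+1}\bigl(\norm{\theta-\theta^\star}+\kappa\,\omega_\infty\bigr).
\end{equation}

\emph{(i).}
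The upper bound follows from \eqref{eq:cond}. It is attained by \eqref{eq:fold}
with $e_t\equiv\sigma$. For the lower bound, take expectations in
\eqref{eq:gapnoise} and use \eqref{eq:limsup}. To attain it, take a single event
with
\[
  Qx=\rho x,\qquad Px=\kappa+1+L|x-\rho\kappa| .
\]
Using $\rho=\kappa(1-\rho)(1-\gamma)$, we find
$QP\kappa=\rho\kappa+\rho+\gamma(1-\rho)\kappa=\kappa$ and $PQ\kappa=\kappa+1$.
So $\omega_\infty=1$, while $\sigma=P(0)=1+(1+\gamma)\kappa$.

\emph{(ii).}
By \eqref{eq:gk}, the series $h=\sum_{k\ge0}(g_k-\omega_\infty)$ converges and
may be integrated term by term. It solves the Poisson equation
$\EE[h(\theta_{t+1})\mid\F_t]=h(\theta_t)-g_0(\theta_t)+\omega_\infty$. The
process
\[
  V_t=Z_t+(1-\gamma)h(\theta_t)+(4\kappa+1)\omega_\infty
\]
therefore satisfies
$\EE[V_{t+1}\mid\F_t]=V_t-(1-\gamma)(Z_t-\omega_\infty)$.

We compare $V_t$ with $Z_t$. By \eqref{eq:gk} and Theorem~\ref{thm:track},
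\[
  |g_k(\theta_t)-\omega_\infty|\le2\kappa\gamma^{k+1}(Z_t+\omega_\infty).
\]
Summing gives $(1-\gamma)h(\theta_t)\le2\kappa(Z_t+\omega_\infty)$. For a lower
bound put $k_0=\lfloor4\kappa/(1-\gamma)\rfloor$, so that
$2\kappa\gamma^{k_0+1}\le2\kappa\exp(-4\kappa)\le1/2$. Using $g_k\ge0$ for
$k<k_0$ and the last display for $k\ge k_0$, we get
$(1-\gamma)h(\theta_t)\ge-4\kappa\omega_\infty-(Z_t+\omega_\infty)/2$. Hence
\[
  Z_t/2\le V_t\le B\max(Z_t,\eps).
\]
On $\{\tau^\circ>t\}$ it follows that $V_t\ge\eps/2$ and
\[
  Z_t-\omega_\infty\ge\frac{\eps-\omega_\infty}{\eps}Z_t
  \ge\frac{\eps-\omega_\infty}{B\eps}V_t .
\]
For $n=N^\circ$, \eqref{eq:gk} and \eqref{eq:transient} give
\[
  \EE Z_n\le\gamma^nZ_0+\omega_\infty
     +2(1-\gamma)n\gamma^n(R_0+\kappa\omega_\infty)\le(2+\kappa)\eps ,
\]
where we used $2(1-\gamma)n\gamma^n\le1$. Thus
$\EE V_n\le B(3+\kappa)\eps\le\frac32B^2\eps$. Apply Lemma~\ref{lem:drift} from
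time $n$ with $v=\eps/2$.
\end{proof}

For i.i.d.\ events, the \emph{effective equilibrium} $\theta^\star_\infty$ of
\citet[Proposition~4.8]{guha2026} is the fixed point of the
$\gamma$-contraction $T\theta=\EE_e[QP_e\theta]$.

\begin{corollary}[After stopping, and at the effective equilibrium]
Assume \ref{ass:Q}--\ref{ass:noise}.
\begin{enumerate}
\item[(i)] If $\eps>\eps_\star$ and $\tau\in\{\hat\tau,\tau^\circ\}$, then
$\EE[R_{\tau+k}\mid\F_\tau]\le\max(R_\tau,\eps/2)$ for all $k\ge0$.
\item[(ii)] For i.i.d.\ events and $\eps>\eps_\star$, the distance bounds of
Theorems~\ref{thm:main} and~\ref{thm:discount} hold for the distance to
$\theta^\star_\infty$ after adding $\eps/2$ to their right sides.
\item[(iii)] For i.i.d.\ events and $\eps>\omega_\infty$, almost surely
$\norm{\theta_{\tau^\circ}-\theta^\star_\infty}\le2\kappa\eps/(1-\gamma)$.
\end{enumerate}
\end{corollary}

\begin{proof}
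For (i), apply \eqref{eq:cond} on each event $\{\tau=t\}$ and use
$r_\sigma\le\eps/2$. Since $T$ is a $\gamma$-contraction,
\[
  (1-\gamma)\norm{\theta^\star_\infty-\theta^\star}
  \le\norm{T\theta^\star-\theta^\star}
  \le\EE_e\norm{QP_e\theta^\star-\theta^\star}.
\]
The right side is at most $\rho\sigma$, which gives (ii). It is also at most
$\EE R_{t+1}+\gamma\EE R_t$ for every $t$, and so at most
$(1+\gamma)\kappa\omega_\infty$ by \eqref{eq:limsup}. Adding
$R_{\tau^\circ}\le\kappa\eps$ gives (iii).
\end{proof}

\section{Application to Two Domains}
\label{sec:domains}

The commutator Jacobian is singular in both examples, so the rank and Gramian
tests of \citet{guha2026} do not apply to either.

\subsection{Bandits with Shrinkage}

\textbf{Operators.}
The state is a vector of arm estimates, with the maximum norm. On observing
reward $y$ from arm $a$, expansion replaces coordinate $\theta^{(a)}$ by
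$(1-\alpha)\theta^{(a)}+\alpha y$, where $0<\alpha\le1$. Consolidation shrinks
towards a prior at the origin: $Q\theta=\rho\theta$.

\textbf{Order-gap.}
We can take $L=1$, and then $W_t=\alpha|y_t|$ and
$\omega_t=(1-\rho)\alpha|y_t|$. The commutator Jacobian is identically zero.

\textbf{Algorithmic consequence.}
Theorems~\ref{thm:main} and~\ref{thm:discount} hold for any arm-selection
policy, with $\sigma=\alpha\max_a\EE[\,|y|\mid a]$. This covers Gaussian rewards
and rewards of infinite variance. For Bernoulli rewards with means at most $p$,
not all zero, the discounted rule with $\eps=2c_+\alpha p$ certifies the radius
$2\kappa c_+\alpha p$. This tends to zero with $p$, while the radius in
\eqref{eq:old} stays above $2\rho\alpha/(1-\rho)$.

\subsection{Linearised Actor-Critic}

\textbf{Operators.}
The linearisation of the baseline model in \citet[Section~4.9]{guha2026}, with
critic $v$ and actor $\psi$, has the form
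\[
  Q(v,\psi)=(A_1v,\ A_{21}v+A_2\psi),\qquad P_e(v,\psi)=(B_ev+b_e,\ \psi).
\]
Suppose $\norm{A_1},\norm{A_2}\le\rho_0$ and $\norm{B_e}\le L$, where $L\ge1$
and $0<\rho_0L<1$. In the norm $\max(\norm v,c\norm\psi)$,
Assumptions~\ref{ass:Q}--\ref{ass:P} hold with $\rho=\rho_0+c\norm{A_{21}}$ for
small $c>0$. Assumption~\ref{ass:noise} asks that
$\EE[\norm{b_{e_t}}\mid\F_t]\le\sigma$.

\textbf{Order-gap.}
The difference $QP_e-P_eQ$ does not involve $\psi$. This is the rank deficiency
that leads \citet{guha2026} to add a consistency term to $Q$.

\textbf{Algorithmic consequence.}
In this linear model the stopping guarantee needs no such term, since
Theorem~\ref{thm:discount} gives $\norm{\psi_{\tau^\circ}}\le\kappa\eps/c$. The
initial policy error is accounted for by $Z_0$, and policy error created later
is accounted for by the gaps.

\section{Related Work}
\label{sec:related}

\textbf{Order-gap stopping.}
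The model, the windowed rule, the bounds \eqref{eq:basic}, the floor
$\eps_\star$ and the effective equilibrium are due to \citet{guha2026}.
\citet{guhaetal2026} characterise local non-degeneracy of the commutator
Gramian and leave a global guarantee outside their scope. We know of no earlier
order-gap stopping theorem that dispenses with sensitivity or with bounded
noise.

\textbf{Commuting maps and inexact iteration.}
It is classical that a map commuting with a contraction fixes that
contraction's fixed point; see \citet{jungck1976} for common fixed-point
theorems in this line. The bound on an inexact contractive iteration by a
discounted sum of its errors is due to \citet{ostrowski1967}; see also
\citet{jachymski1997}. Theorem~\ref{thm:track} is a quantitative relative of
the first fact, proved by the method of the second. The additional observation
is that $(Q\theta_t)$ is an inexact trajectory with errors at most
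$\rho\omega_t$. The left inequality in \eqref{eq:residual} is the usual a
posteriori estimate for a contraction.

\textbf{Drift and iterated random functions.}
Geometric drift, last-exit decompositions and the Poisson equation are standard
tools \citep{meyn2009}. So is the coupling of trajectories by common events
\citep{diaconis1999}, and the bound on the stopped noise sum is Wald's
argument. Deviation inequalities for contractive random iterations appear in
\citet{dedecker2014}, and for contractive stochastic approximation in
\citet{chandak2026}. We only need the probability that an average stays above
its threshold at every test, which is why a first moment suffices. Geometric
moving averages as monitoring statistics go back to \citet{roberts1959}.

\textbf{Adaptive stopping.}
\citet{shin2019} study the bias that adaptive sampling and stopping induce in
sample means. \citet{aolaritei2026} construct observable, anytime-valid error
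bounds for strongly convex SGD from a contractive recursion, under sub-Gaussian
noise. Their certificates concern the optimiser of an objective and tend to
zero with diminishing steps. Ours concern a fixed operator pair and resolve the
state to the scale of the noise, so the two sets of results address different
problems.

\section{Discussion}
\label{sec:discussion}

\textbf{What the order-gap measures.}
A single gap can vanish far from equilibrium. Its recent history controls the
distance up to a geometric transient, and for i.i.d.\ events its long-run mean
is comparable to $\EE_e\norm{P_e\theta^\star-\theta^\star}$. A persistent gap
thus measures how strongly the evidence disagrees with the fixed point of
consolidation. Its limiting mean is zero only when almost every event fixes
$\theta^\star$.

\textbf{Limitations.}
First, the Lipschitz assumptions are global, and the discounted rule needs valid
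values of $\rho$ and $\gamma$. Joint stability cannot be dropped: for
$Qx=\rho x$ and $Px=x/\rho$, every state is stationary and has zero gap.
Second, we do not claim that the dependence on $\rho$ and $\gamma$ is optimal in
Theorem~\ref{thm:main}(iii) or in the tail exponents. When $M$ is close to
$\sigma$, the elementary bound in Remark~\ref{rem:compare} can be smaller.
Third, the optimality in Theorem~\ref{thm:discount} is among gap-based rules. A
rule that monitors $D_t$ at every step can use the classical certificate
$D_t/(1-\rho)\le\kappa Z_t$ and stop no later. Our upper bounds on $\tau^\circ$
then apply to that rule as well.

\textbf{Further questions.}
The best dependence on $1-\gamma$ remains open. So does the case of a
consolidation operator with neutral directions, as in the recursive
language-model application of \citet{guha2026}.

\section{Conclusion}

Joint contraction and a conditional first moment are enough for order-gap
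stopping. The original windowed rule terminates at every threshold above the
mean noise floor and, with a logarithmic window, returns a state whose expected
error is of the order of the threshold (Theorem~\ref{thm:main}). Discounting
the gaps gives a guarantee on every trajectory, at the earliest time at which
the gaps can justify it (Theorem~\ref{thm:discount}). Neither rule admits a
lower threshold over the same class of systems (Proposition~\ref{prop:time}).

\begin{thebibliography}{99}

\bibitem[Aolaritei et~al.(2026)]{aolaritei2026}
L.~Aolaritei, L.~L\'evy, F.~Bach and M.~I. Jordan.
Beyond optimal rates in stochastic optimization: trajectory-adaptive stopping
rules. arXiv:2608.25551, 2026.

\bibitem[Chandak(2026)]{chandak2026}
S.~Chandak.
Concentration and mean-square bounds for contractive stochastic approximation:
a unified elementary approach. arXiv:2607.17595, 2026.

\bibitem[Dedecker and Fan(2014)]{dedecker2014}
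J.~Dedecker and X.~Fan.
McDiarmid's martingale for a class of iterated random functions.
arXiv:1402.4105, 2014.

\bibitem[Diaconis and Freedman(1999)]{diaconis1999}
P.~Diaconis and D.~Freedman.
Iterated random functions. \emph{SIAM Review}, 41:45--76, 1999.

\bibitem[Guha(2026)]{guha2026}
D.~Guha.
Consolidation-expansion operator mechanics: a unified framework for adaptive
learning. arXiv:2605.09968, 2026.

\bibitem[Guha et~al.(2026)]{guhaetal2026}
D.~Guha, A.~Mukherjee, S.~Kukreja and T.~Kumar.
State representation and termination for recursive reasoning systems.
arXiv:2605.06690, 2026.

\bibitem[Jachymski(1997)]{jachymski1997}
J.~R. Jachymski.
An extension of A.~Ostrowski's theorem on the round-off stability of
iterations. \emph{Aequationes Mathematicae}, 53:242--253, 1997.

\bibitem[Jungck(1976)]{jungck1976}
G.~Jungck.
Commuting mappings and fixed points.
\emph{American Mathematical Monthly}, 83:261--263, 1976.

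\bibitem[Meyn and Tweedie(2009)]{meyn2009}
S.~Meyn and R.~L. Tweedie.
\emph{Markov Chains and Stochastic Stability}. Second edition, Cambridge
University Press, 2009.

\bibitem[Ostrowski(1967)]{ostrowski1967}
A.~M. Ostrowski.
The round-off stability of iterations.
\emph{Zeitschrift f\"ur Angewandte Mathematik und Mechanik}, 47:77--81, 1967.

\bibitem[Roberts(1959)]{roberts1959}
S.~W. Roberts.
Control chart tests based on geometric moving averages.
\emph{Technometrics}, 1:239--250, 1959.

\bibitem[Shin et~al.(2019)]{shin2019}
J.~Shin, A.~Ramdas and A.~Rinaldo.
Are sample means in multi-armed bandits positively or negatively biased?
arXiv:1905.11397, 2019.

\end{thebibliography}

\end{document}
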